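# The Largest Uniform Gain from Smoothing a Local Polynomial Conditional Distribution Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far smoothing in the response can lower the mean integrated squared error (MISE) of a local polynomial estimator of a conditional distribution function at a fixed covariate value. Conditional distributions are assumed to have bounded densities and finite means. We give a smoothing kernel with a finite-sample MISE bound that holds for arbitrary weights and any number $d$ of covariates. Given four square-integrable derivatives in the response, it lowers the MISE of the smoothed local linear estimator of Hansen (2004) by at least a multiple of $n^{-32/35}$, for all bandwidths covered by his expansion.

We then condition on the covariates and take a Sobolev ball of order $s>3/2$ in the response, $p$th covariate derivatives bounded by $\log n$, and a covariate bandwidth of the usual order. In this setting our kernel attains the largest uniform gain available to any estimator, including the constant. The gain can be attained without knowing the ball if and only if $d<2p$. For local linear estimation this means at most three covariates.

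## 1 Introduction

A conditional distribution function (CDF) can be estimated by local regression of indicators on covariates, as in Hall, Wolff and Yao (1999). The indicators can also be smoothed, as in Yu and Jones (1998). For one covariate, Theorem 1 of Hansen (2004) expands the MISE of a smoothed local linear estimator. The variance saved by smoothing in that expansion is $O(n^{-1})$. In the model $Y=X+e$, with $e$ independent of $X$, the net saving is $O(n^{-6/5})$, the size of the remainder.

Later work includes cross-validation with several covariates (Li, Lin and Racine, 2013) and uniform convergence (Xie, 2021). Minimax rates are given by Pic, Dombry, Naveau and Taillardat (2023) and Kunkel, Trabs and Gneiting (2026). For the present loss these rates do not depend on smoothness in the response, so they do not measure the value of smoothing.

The closest optimality theory concerns unconditional distributions. Golubev and Levit (1996) found the second-order minimax improvement over the empirical distribution function, and Efromovich (2001) gave adaptive estimators for analytic distributions. We borrow the criterion of Golubev and Levit. The conditional problem differs because the unsmoothed estimator has a bias as large as its standard deviation. This changes the optimal kernel and the constant, and it can make adaptation impossible.

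We observe a random sample $(Y_i,X_i)\in\mathbb R\times\mathbb R^d$, $i\le n$, where $X_i$ has density $g$. The target is $F=F(\cdot\mid x)$ for fixed $x$. **Throughout, every $F(\cdot\mid t)$ has a finite mean and a density bounded by a constant $\bar f$.** Write $F_i=F(\cdot\mid X_i)$, with density $f_i$, and $1_v(y)=1(v\le y)$. With $\|\cdot\|$ the norm of $L^2(\mathbb R)$, the conditional MISE is

$$\mathrm M(\hat F)=E\big(\|\hat F-F\|^2\mid X_1,\dots,X_n\big).$$

The unconditional MISE is $E\,\mathrm M(\hat F)$.

Let $\phi_G(\omega)=\int e^{\mathrm i\omega y}\,dG(y)$. Smoothness in the response is measured by

$$S_s(G)=\frac1{2\pi}\int|\omega|^{2s-2}|\phi_G(\omega)|^2\,d\omega .$$

For integer $s$ this is the integrated squared $s$th derivative of $G$.

Section 2 defines the unsmoothed estimators, and Section 3 gives the new kernel and its MISE bound. Section 4 gives the matching bound for all estimators. Section 5 determines when the smoothing can be chosen from the data, and Section 6 concludes. Proofs are in the Appendix.

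## 2 Unsmoothed Estimators

Let $a_1,\dots,a_n$ be real weights that depend only on the covariates and sum to one. The unsmoothed estimator and its effective sample size are

$$\tilde F=\sum_{i=1}^n a_i1_{Y_i},\qquad N=\Big(\sum_{i=1}^n a_i^2\Big)^{-1}.$$

Let $w$ be a kernel, $b$ a bandwidth and $U_i=(X_i-x)/b$. For $d=1$ and a symmetric density $w$ with unit variance, Hansen uses the truncated local linear weights

$$a_i\propto w(U_i)(1-\hat\beta U_i)_+,\qquad \hat\beta=\frac{\sum_i w(U_i)U_i}{\sum_i w(U_i)U_i^2}.\tag{1}$$

For general $d$ and an integer $p\ge1$, let $q(u)$ be the vector of monomials of degree less than $p$. The local polynomial weights are

$$a_i=\frac{w(U_i)\,q(0)'H_n^{-1}q(U_i)}{nb^d},\qquad H_n=\frac1{nb^d}\sum_{i=1}^n w(U_i)q(U_i)q(U_i)'.\tag{2}$$

The cases $p=1$ and $p=2$ are the Nadaraya–Watson and local linear estimators. Weights that are undefined are set to $1/n$.

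Sections 4 and 5 use the following condition.

**Assumption 1.** The density $g$ is bounded, and is continuous and positive at $x$. The weights are (2), with nonrandom $b\asymp n^{-1/(2p+d)}$. The kernel $w$ is either the standard normal density or a compactly supported $C^p$ probability density that is largest at zero.

## 3 Smoothed Estimators

Let $K$ be the distribution function of a symmetric density with unit variance. Put

$$\tilde F_r(y)=\sum_{i=1}^n a_iK\big((y-Y_i)/r\big),\qquad \tilde F_0=\tilde F.$$

Take the weights (1), $b=cn^{-1/5}$ and $r=O(b)$. Assuming four continuous derivatives in both variables, Hansen's theorem states that

$$E\,\mathrm M(\tilde F_r)=\frac{R\,(V-r\psi)}{g(x)nb}+\frac{b^4V_1}4-\frac{r^2b^2V_2}2+\frac{r^4V_3}4+O(n^{-6/5}).\tag{3}$$

Here $R=\int w^2$, the constant $\psi>0$ depends on $K$, and, with $f$ the conditional density,

$$V=\int F(1-F),\quad V_1=\int(\partial_x^2F)^2,\quad V_2=\int f\,\partial_x^2f,\quad V_3=S_2(F).$$

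If $V_2<0$, no choice of $r$ in (3) saves more than $O(n^{-6/5})$ relative to $r=0$. This is the case when $Y=X+e$, since then $V_2=-V_3$.

For $s\ge1$ define

$$m_s(\omega)=\left(\frac{1-|\omega|^{2s}}{1+|\omega|^{2s}}\right)_+,\qquad k_s(v)=\frac1\pi\int_0^1m_s(\omega)\cos(\omega v)\,d\omega,$$

$$\psi_s=\frac1{2\pi}\int\frac{1-m_s(\omega)^2}{\omega^2}\,d\omega=\frac1\pi\left(1+\int_0^1\frac{4\omega^{2s-2}}{(1+\omega^{2s})^2}\,d\omega\right).$$

Our estimator $\hat F_{h,r}$ is the convolution of $\tilde F_r$ with $h^{-1}k_s(\cdot/h)$. In particular, $\hat F_{h,0}$ has the same form as Hansen's estimator, with $k_s$ as the response kernel.

**Theorem 1.** *For all $n$ and $d$, all weights summing to one, and all $s\ge1$, $h>0$ and $r\ge0$,*

$$\mathrm M(\hat F_{h,r})\le \mathrm M(\tilde F_r)-\frac1N\Big(\psi_sh-4\bar fh^2-\frac{2r}\pi\Big)+h^{2s}S_s(F).\tag{4}$$

The bound requires no smoothness in $x$. Unlike (3), it has no term in which the bias of the new smoothing step multiplies the bias from averaging over $x$.

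This is the purpose of $m_s$. For an unbiased starting estimator the classical filter is $(1-|\omega|^s)_+$, due to Pinsker (1980). Ours satisfies $1-m_s(\omega)\sim2|\omega|^{2s}$ near zero, so its order is twice the assumed smoothness. The extra order absorbs the product of the two biases.

If $S_s(F)\le Q$, the main terms of (4) are optimized by

$$h=\left(\frac{\psi_s}{2sQN}\right)^{1/(2s-1)}.\tag{5}$$

The resulting gain is

$$\Delta(s,Q,N)=\Big(1-\frac1{2s}\Big)\frac{\psi_sh}N=(2s-1)\,Q^{-1/(2s-1)}\left(\frac{\psi_s}{2sN}\right)^{2s/(2s-1)}.\tag{6}$$

**Corollary 1.** *Let $d=1$. Use the weights (1) with $w$ bounded, $b=cn^{-1/5}$ and $r=O(b)$. Let $g$ be bounded, and continuous and positive at $x$. Suppose $S_s(F)\le Q$, where either $s>5/2$, or $s\ge1$ and $r=0$. Choose $h$ by (5), with $N$ replaced by $N_0=g(x)nb/R$. Then*

$$E\,\mathrm M(\hat F_{h,r})\le E\,\mathrm M(\tilde F_r)-(1+o(1))\,\Delta(s,Q,N_0).$$

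For $s=4$ this subtracts a term of order $n^{-32/35}$ from (3), whatever the sign of $V_2$. For $s=2$ and $r=0$, the condition $V_3<\infty$ already gives a gain of order $n^{-16/15}$.

The kernel $k_s$ takes negative values, so $\hat F_{h,r}$ need not be monotone. However, the distribution functions in $1_0+L^2$ form a closed convex set containing $F$. Projection onto this set gives a proper CDF and never increases the loss. All our upper bounds on the MISE therefore hold for the projected estimators.

## 4 The Efficiency Bound

Let $\mathcal F_n(s,Q)$ be the class of conditional distributions that satisfy the standing assumptions and the following two conditions.

1. $S_s(F(\cdot\mid x))\le Q$.
2. The map $t\mapsto F(\cdot\mid t)-1_0\in L^2$ is $p$ times continuously differentiable on $|t-x|<1$, and its partial derivatives of order $p$ have norm at most $\log n$.

The slowly growing bound expresses that no numerical bound on the covariate derivatives is known. A fixed known bound gives a different problem, in which nonlinear methods can improve on linear ones at first order; compare Sacks and Strawderman (1982).

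The uniform gain of an estimator $\hat F$ is

$$G_n(\hat F;s,Q)=\inf_{\mathcal F_n(s,Q)}\big\{\mathrm M(\tilde F)-\mathrm M(\hat F)\big\}.$$

**Theorem 2.** *Under Assumption 1, for almost every covariate sequence and all $s>3/2$ and $Q>0$,*

$$\sup_{\hat F}G_n(\hat F;s,Q)=(1+o(1))\,\Delta(s,Q,N),$$

*where the supremum is over all estimators. The estimator $\hat F_{h,0}$ with bandwidth (5) attains the right side.*

The competitors may be nonlinear, and they may use other covariate weights. They can gain more at particular distributions, as (3) shows when $V_2>0$. They cannot do so throughout the class. Since Theorem 1 does not use condition 2, Theorem 2 remains true if $\log n$ is replaced by any larger bound.

## 5 Data-Based Smoothing

The estimator in Theorem 2 depends on $s$ and $Q$. Hansen singled out feasible bandwidth selection with several covariates as a problem for further work. For smoothing in the response, and under the criterion of Section 4, the answer depends on the dimension.

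### 5.1 The Case $d<2p$

We shrink blocks of frequencies, an idea due to Efromovich and Pinsker (1984). The shrinkage factors must allow for the bias of $\tilde F$, so we estimate them with undersmoothed pilot weights.

Put $\ell=\log n$ and $\Omega_j=e^{\sqrt\ell}(1+1/\ell)^j$. Let $J$ be the largest integer with $\Omega_J\le(nb^d)^{1/2}$, which is positive for large $n$. For $0\le j<J$ define

$$I_j=\{\Omega_j\le|\omega|<\Omega_{j+1}\},\qquad \langle G,G'\rangle_j=\frac1{2\pi}\int_{I_j}\frac{\phi_G\,\overline{\phi_{G'}}}{\omega^2}\,d\omega,\qquad \sigma_j^2=\frac1{2\pi N}\int_{I_j}\frac{d\omega}{\omega^2}.$$

Write $\|\cdot\|_j$ for the associated seminorm. Let $a_{1j},\dots,a_{nj}$ be the weights (2) for the uniform kernel on the unit ball and the bandwidth $b_j=b\,\Omega_j^{-2/(2p+d)}$. Set

$$\hat C_j=\sum_{i\ne k}a_ia_{kj}\langle1_{Y_i},1_{Y_k}\rangle_j,\qquad D_j=\frac{\sigma_j(\|\tilde F\|_j+\sigma_j)}{\ell}.$$

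Let $\hat m_j$ be the point of $[0,1]$ nearest to $(\hat C_j+D_j)/\|\tilde F\|_j^2$.

The estimator $F^*$ multiplies $\phi_{\tilde F}$ by one on $|\omega|<\Omega_0$, by $\hat m_j$ on $I_j$, and by zero on $|\omega|\ge\Omega_J$. It does not use $s$, $Q$ or $\bar f$.

**Theorem 3.** *Under Assumption 1 with $d<2p$, for almost every covariate sequence and all $s>3/2$ and $Q>0$,*

$$G_n(F^*;s,Q)=(1+o(1))\,\Delta(s,Q,N).$$

### 5.2 The Case $d\ge2p$

**Theorem 4.** *Under Assumption 1 with $d\ge2p$, the following holds for almost every covariate sequence and all $s>3/2$ and $Q>0$. If a sequence of estimators satisfies*

$$\liminf_{n\to\infty}\frac{G_n(\hat F;s,Q)}{\Delta(s,Q,N)}>0,$$

*then*

$$\lim_{Q'\to\infty}\limsup_{n\to\infty}\frac{G_n(\hat F;s,Q')}{\Delta(s,Q,N)}=-\infty .$$

Thus an estimator that secures any fixed fraction of the optimal gain on one ball is worse than the unsmoothed estimator somewhere in a larger ball. This is so even when $s$ is known. For local linear weights, the dividing line falls between three and four covariates.

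## 6 Conclusion

A kernel whose order is twice the smoothness in the response gives a finite-sample bound that improves on the expansion (3). Under Assumption 1, for $s>3/2$ and conditionally on the covariates, its gain is asymptotically the largest that can hold uniformly over $\mathcal F_n(s,Q)$. That gain can be attained adaptively exactly when $d<2p$.

We have taken the covariate bandwidth as given. Its selection from the data, and the small-sample behavior of $F^*$, are not studied here.

## 7 Appendix: Proofs

Plancherel's identity gives

$$\|G-G'\|^2=\frac1{2\pi}\int|\phi_G-\phi_{G'}|^2\,\omega^{-2}\,d\omega.\tag{7}$$

See Chacón, Monfort and Tenreiro (2014) for its use in the unconditional problem. We write $\mu_hG$ for the result of multiplying $\phi_G(\omega)$ by $\mu(h\omega)$. The letter $C$ denotes constants independent of $n$, and $\ell=\log n$.

We use three standard inequalities.

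* **(F)** If a real martingale starts at zero, has increments bounded by $c$ in absolute value, and has total conditional variance at most $v$, then $P(|M_n|\ge t)\le2e^{-t^2/(2v+2ct)}$ (Freedman, 1975).
* **(P)** If a Hilbert space martingale starts at zero and its $i$th increment has norm at most $c_i$, then $P(\max_i\|M_i\|\ge t)\le2e^{-t^2/(2\sum c_i^2)}$ (Pinelis, 1994).
* **(G)** If $\rho$ is the finite supremum of a separable centered Gaussian process with variances at most $\sigma^2$, then $P(\rho\ge E\rho+t)\le e^{-t^2/(2\sigma^2)}$ (Boucheron, Lugosi and Massart, 2013, Chapter 5).

### 7.1 The Upper Bound

**Proof of Theorem 1.** Fix $\omega\ne0$ and put $u=|h\omega|^{2s}$ and $m=m_s(h\omega)$. Then

$$m^2+(1-m)^2/u\le1,\tag{8}$$

with equality for $u\le1$. Let $\beta$ and $v$ be the conditional bias and variance of $\phi_{\tilde F_r}(\omega)$ as an estimator of $\phi_F(\omega)$. By the Cauchy–Schwarz inequality and (8), the conditional mean squared error of $m\phi_{\tilde F_r}(\omega)$ is

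$$m^2v+|m\beta-(1-m)\phi_F|^2\le(v+|\beta|^2)-(1-m^2)v+u|\phi_F|^2.\tag{9}$$

Here $v=|\phi_K(r\omega)|^2\sum_ia_i^2(1-|\phi_{F_i}|^2)$. Since $K$ has unit variance, $1-|\phi_K(r\omega)|^2\le\min(1,r^2\omega^2)$. Also $1-m^2\le\min(1,4u)\le4h^2\omega^2$. Hence

$$(1-m^2)v\ge\sum_ia_i^2\Big\{1-m^2-4h^2\omega^2|\phi_{F_i}|^2-\min(1,r^2\omega^2)\Big\}.$$

Integrated against $d\omega/(2\pi\omega^2)$, the expression in braces gives $\psi_sh-4h^2\int f_i^2-2r/\pi$. Now use $\int f_i^2\le\bar f$, integrate (9), and apply (7). ∎

**Proof of Corollary 1.** For integrable $\theta$, the average $(nb)^{-1}\sum_i\theta(U_i)$ tends to $g(x)\int\theta$ in probability. This follows from Chebyshev's inequality for bounded $\theta$, and by truncation in general. Thus $\hat\beta\to0$ in probability. Because $|(1-\hat\beta U_i)_+-1|\le|\hat\beta U_i|$, it follows that $N_0/N\to1$ in probability. Fatou's lemma gives $E(1/N)\ge(1+o(1))/N_0$.

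The assumptions imply $h\to0$ and $r=o(h)$. Taking expectations in (4) completes the proof. ∎

### 7.2 The Weights

**Lemma 1.** *Under Assumption 1, almost surely, the following hold for large $n$.*

*(i) $N\asymp nb^d\asymp b^{-2p}$ and $\sum_i|a_i|\le C$.*

*(ii) $a_i=A_n(U_i)/N$, where $A_n$ and its derivatives up to order $p$ are uniformly bounded, and $A_n(0)\to A>1$.*

*(iii) $\#\{i:|U_i|\le\epsilon\}\le C(N\epsilon^d+\ell)$ for all $0<\epsilon\le1$.*

*(iv) If $d<2p$, the pilot weights are given by (2), with $\sum_i|a_{ij}|\le C$ and $\max_i|a_{ij}|\le C/(nb_j^d)$ for all $j<J$.*

**Proof.** Let $H=\int wqq'$ and $P(u)=q(0)'H^{-1}q(u)$. By (F) and the Borel–Cantelli lemma, the kernel averages entering $H_n$, $\sum|a_i|$ and $\sum a_i^2$ converge almost surely. In particular,

$$H_n\to g(x)H,\qquad \frac N{nb^d}\to\frac{g(x)}{\int w^2P^2}.$$

This gives (i) and (ii), with $A=w(0)P(0)/\int w^2P^2$. Since $w$ is continuous and largest at zero,

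$$\int w^2P^2<w(0)\int wP^2=w(0)P(0).$$

Thus $A>1$.

For (iii), apply (F) to the $O(\ell)$ dyadic values of $\epsilon$ down to $1/n$, and use monotonicity in $\epsilon$. For (iv), note that $nb_j^d\ge(nb^d)^{1/2}$ and $J=O(\ell^2)$. The pilot matrices therefore converge to a positive definite limit uniformly in $j$, again by (F). ∎

From now on we fix a covariate sequence for which Lemma 1 holds.

### 7.3 A Family of Priors

The lower bounds use nearly Gaussian priors, as in Pinsker (1980), and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Our priors vary in the covariate on two scales. One component has the shape of the weights and makes $\tilde F$ a Bayes rule to first order. A much narrower component changes the target while having little effect on $\tilde F$.

Call $(\alpha,\delta)$ *admissible* if both are Fourier transforms of real even functions in $C_c^\infty(\mathbb R)$, with $\alpha(0)=(A-1)^{-1/2}$ and $\delta(0)=0$. Define

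$$\gamma=A\alpha+\delta,\qquad\lambda=\frac{\gamma\alpha}{1+\alpha^2}-1,$$

$$\mathcal E(\gamma)=\frac1{2\pi}\int\gamma^2|\omega|^{2s-2}d\omega,\qquad|\mu|_\alpha^2=\frac1{2\pi}\int\mu^2\,\frac{1+\alpha^2}{\omega^2}\,d\omega .$$

Let $\mathcal N$ be the set of real even measurable functions bounded in absolute value by a multiple of $\min(1,|\omega|)$. Since $\lambda(0)=0$, we have $\lambda\in\mathcal N$.

**Lemma 2.** *Fix $s>3/2$, $\tau>0$, an admissible pair, and a centered logistic distribution $F_0$ with density $f_0\le\bar f/2$. Suppose that*

$$Q^{1/2}>S_s(F_0)^{1/2}+(\tau\mathcal E(\gamma))^{1/2}.\tag{10}$$

*Put $h=(\tau N)^{-1/(2s-1)}$ and $W_\mu=(N/h)^{1/2}\mu_h(\tilde F-F_0)$. For large $n$ there is a prior $\pi$ on $\mathcal F_n(s,Q)$ with the following properties, where $E_\pi$ averages over both the prior and $Y=(Y_1,\dots,Y_n)$.*

*(i) For $\mu\in\mathcal N$, $E_\pi\|W_\mu\|^2\to|\mu|_\alpha^2$ and $E_\pi\|W_\mu\|^4=O(1)$.*

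*(ii) The statistic $W^*=(N/h)^{1/2}\{E_\pi(F\mid Y)-\tilde F\}$ satisfies $E_\pi\|W^*-W_\lambda\|^2\to0$.*

*(iii) If $d\ge2p$, two such priors built from the same $(s,\tau,\alpha,F_0)$ give marginal laws of $Y$ whose total variation distance tends to zero.*

**Proof.** *Step 1: the model.* Since $s>3/2$, $Nh^2$ grows as a positive power of $n$. Choose $T>0$ with $f_0(T)=h/\ell^2$. Then

$$T=O(\ell),\qquad\int_{|y|>T-1}(1+|y|)f_0(y)\,dy=O(h/\ell).\tag{11}$$

We will also use $|f_0'|\le Cf_0$ and $\|1_v-F_0\|^2\le C(1+|v|)$.

Let $\mathbb W$ be Gaussian white noise on $[-T,T]$. Expanding it in an orthonormal basis, write

$$B=\int_{-T}^T(1_v-F_0)\sqrt{f_0(v)}\,d\mathbb W(v)=\sum_kz_k\eta_k,$$

where the $z_k$ are independent standard normal and $\sum_k\|\eta_k\|^2\le C$. In this proof, $E$ and $P$ without subscripts refer to this Gaussian law. We have

$$\nu_n(\omega):=E|\phi_B(\omega)|^2=\int_{-T}^T|e^{\mathrm i\omega v}-\phi_{F_0}(\omega)|^2f_0(v)\,dv\le1,\tag{12}$$

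and $\nu_n(\omega/h)\to1$ for each $\omega\ne0$.

To match $A_n(0)$ exactly, put

$$\tilde\alpha=\Big(\frac{A-1}{A_n(0)-1}\Big)^{1/2}\alpha,\qquad\tilde\gamma=A_n(0)\tilde\alpha+\delta,\qquad\tilde\lambda=\frac{\tilde\gamma\tilde\alpha}{1+\tilde\alpha^2}-1.$$

Then $\tilde\lambda(0)=0$. Both $\tilde\lambda-\lambda$ and its derivative tend to zero uniformly, so

$$|\tilde\lambda-\lambda|\le o(1)\min(1,|\omega|).\tag{13}$$

Let $\zeta:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\zeta(0)=1$. Define $\epsilon$ by $\epsilon^{2p}=h\ell^{-3/2}$. The model is

$$F(\cdot\mid x+bu)=F_0+N^{-1/2}\big\{A_n(u)\,\tilde\alpha_hB+\zeta(u/\epsilon)\,\delta_hB\big\}.\tag{14}$$

Its target is $F=F_0+N^{-1/2}\tilde\gamma_hB$. With $\zeta_i=\zeta(U_i/\epsilon)$, Lemma 1 gives

$$N^{-1}\sum_i\zeta_i\le C(\epsilon^d+\ell/N)\to0.\tag{15}$$

Let $\mu$ be $\tilde\alpha$ or $\delta$, and let $\kappa_h$ be the kernel with transform $\mu(h\omega)$. Its support has length $O(h)$. Then

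$$(\mu_hB)'(y)=\int_{-T}^T\Lambda_\mu(y,v)\sqrt{f_0(v)}\,d\mathbb W(v),\qquad \Lambda_\mu(y,v)=\kappa_h(y-v)-(\kappa_h*f_0)(y).$$

Consequently

$$E(\mu_hB)'(y)^2\le Ch^{-1}f_0(y)1(|y|\le T+1)+Cf_0(y)^2.\tag{16}$$

*Step 2: restriction to the class.* Let $\rho(z)$ be the largest of the seminorms

$$\rho_1=\ell\sup_y\frac{|(\tilde\alpha_hB)'(y)|+|(\delta_hB)'(y)|}{\sqrt Nf_0(y)},\qquad \rho_2=\frac{C_1}\ell\big(\|\tilde\alpha_hB\|+\epsilon^{-p}\|\delta_hB\|\big),$$

$$\rho_3=\frac{\{S_s(\tilde\gamma_hB)/N\}^{1/2}}{Q^{1/2}-S_s(F_0)^{1/2}}.$$

If $\rho_1\le1$ and $n$ is large, every density in (14) lies between $f_0/2$ and $3f_0/2$. If $\rho_2\le1$, condition 2 holds for a suitable constant $C_1$, because $N^{-1/2}b^{-p}\le C$. If $\rho_3\le1$, condition 1 holds. Thus (14) belongs to $\mathcal F_n(s,Q)$ whenever $\rho\le1$.

We bound the mean of each seminorm and its Lipschitz constant under square-summable shifts of $z$. Each seminorm is a supremum of linear forms in $z$, and the Lipschitz constant is the largest standard deviation of these forms.

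For $\rho_1$, consider the process $(\mu_hB)'/(\sqrt Nf_0)$. The second term of $\Lambda_\mu$ contributes $O(N^{-1/2})$ to its expected supremum. The first term gives a process supported on $|y|\le T+1$ with variance at most $C\ell^2/(Nh^2)$, whose derivative has variance at most $C\ell^2/(Nh^4)$. Gaussian chaining gives

$$E\rho_1\le C\ell^{5/2}(Nh^2)^{-1/2}.$$

This also bounds the Lipschitz constant, which is at most $\sqrt{\pi/2}\,E\rho_1$.

By (12), $E\|\delta_hB\|^2\le Ch$, so $E\rho_2\le C\ell^{-1/4}$. Also $E\,S_s(\tilde\gamma_hB)/N\le\tau\mathcal E(\tilde\gamma)$, so (10) gives $\limsup E\rho_3<1$.

A shift of $z$ of unit length changes $B$ by a function $B^\circ$ with $\|B^\circ\|+\|(B^\circ)'\|\le C$. Hence $\|\delta_hB^\circ\|\le Ch$ and $S_s(\tilde\gamma_hB^\circ)/N\le Ch^{2-2s}/N\le Ch$.

It follows that $\rho$ has Lipschitz constant $O(1/\ell)$, and that $E\rho\le1-2e$ for some fixed $e>0$ and all large $n$. By (G),

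$$P(\rho\ge1-e)\le\exp(-\ell^2/C).\tag{17}$$

Put $\chi=\min\{1,(1-\rho)_+/e\}$. Let $\pi$ have density $\chi^2/E\chi^2$ with respect to the Gaussian law of $z$. This density is at most $2$ for large $n$, and it tends to one in mean square.

*Step 3: proof of (i).* Put $Z=\sqrt N(\tilde F-F_0)$ and $\xi=\sqrt N\sum_ia_i(1_{Y_i}-F_i)$. Since $\sum_ia_iA_n(U_i)=1$,

$$Z=\tilde\alpha_hB+\Big(\sum_ia_i\zeta_i\Big)\delta_hB+\xi.\tag{18}$$

By (15), the middle term has mean square $o(h)$. Given $z$, the noise $\xi$ is centered, and

$$E_\pi(\|\mu_h\xi\|^2\mid z)=\frac N{2\pi}\sum_ia_i^2\int\mu(h\omega)^2\,\frac{1-|\phi_{F_i}|^2}{\omega^2}\,d\omega=\frac h{2\pi}\int\frac{\mu^2}{\omega^2}\,d\omega+O(h^2).$$

By (12) and dominated convergence,

$$h^{-1}E\|\mu_h\tilde\alpha_hB\|^2\to\frac1{2\pi}\int\frac{\mu^2\alpha^2}{\omega^2}\,d\omega.$$

After $\mu_h$ is applied, each term of (18) has fourth moment $O(h^2)$. For the first two terms this follows from Gaussianity. For the third it follows from (P), as the summands have norm at most $C\sqrt{Nh}\,|a_i|$. The last limit therefore also holds under $\pi$, and (i) follows.

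*Step 4: proof of (ii).* Write $G\approx G'$ if $E_\pi\|G-G'\|^2=o(h)$. Let $\mathcal L=\prod_if_i(Y_i)$. For fixed $Y$, the function $\chi^2\mathcal L$ is bounded and Lipschitz in each $z_k$. Gaussian integration by parts gives

$$E_\pi(z_k\mid Y)=E_\pi(\partial_k\log\mathcal L+2\,\partial_k\chi/\chi\mid Y).$$

The gradient of $\chi$ is bounded and vanishes where $\rho<1-e$. Thus, by (17),

$$E_\pi\Big\|\sum_k\eta_k\,\partial_k\chi/\chi\Big\|^2\le C\,E\sum_k(\partial_k\chi)^2=o(h).$$

Multiply the identity by $\eta_k$ and sum over $k$. The series converge in mean square, since $\sum\|\eta_k\|^2<\infty$ and the gradient of $\log\mathcal L$ is bounded for fixed $n$ on $\{\rho\le1\}$. Parseval's identity yields $E_\pi(B\mid Y)\approx E_\pi(\Xi\mid Y)$, where

$$\Xi=N^{-1/2}\sum_i\frac{A_n(U_i)\Gamma_{\tilde\alpha}(Y_i)+\zeta_i\Gamma_\delta(Y_i)}{f_i(Y_i)},\qquad\Gamma_\mu(y)=\int_{-T}^T(1_v-F_0)\Lambda_\mu(y,v)f_0(v)\,dv.$$

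Given $z$, the summands are independent. They are centered because $\int\Lambda_\mu(y,v)\,dy=0$.

Compare $\Gamma_\mu(y)/f_0(y)$ with

$$\Gamma_\mu^\circ(y)=\int(1_v-F_0)\kappa_h(y-v)\,dv=\mu_h1_y-\mu(0)F_0 .$$

Both have squared norm at most $C(1+|y|)$. For $|y|\le T-1$, their difference has squared norm at most $Ch^2(1+|y|)$. To see this, note that $f_0(v)/f_0(y)=1+O(h)$ on the support of $\kappa_h(y-v)$. The second term of $\Lambda_\mu$ contributes $O(h/\ell)$ in norm, by (11) and the identity $\int(1_v-F_0)f_0(v)\,dv=0$.

Using (11) and (16), we obtain, uniformly in $i$,

$$E_\pi\Big\|\frac{\Gamma_\mu(Y_i)}{f_i(Y_i)}-\Gamma^\circ_\mu(Y_i)\Big\|^2\le C\Big(h^2+\frac h\ell+E\int(1+|y|)\frac{(f_i-f_0)^2}{f_0}\Big)\le C\Big(h^2+\frac h\ell+\frac{\ell^2}{Nh}\Big)=o(h).$$

Centering these differences given $z$ can only reduce their mean squares. Since $N^{-1}\sum_iA_n(U_i)^2=1$, the $\tilde\alpha$ part of $\Xi$ is $\approx\tilde\alpha_h\xi$. The $\delta$ part is $\approx0$, by (15) and $\|\delta_h1_y\|^2\le Ch$.

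Substituting for $\xi$ from (18) gives

$$(1+\tilde\alpha^2)_h\,E_\pi(B\mid Y)\approx\tilde\alpha_hZ .$$

Apply the bounded filter $\tilde\gamma/(1+\tilde\alpha^2)$ and subtract $Z$ to obtain

$$\sqrt N\{E_\pi(F\mid Y)-\tilde F\}\approx\tilde\lambda_hZ.$$

By (13) and (i), $\tilde\lambda_hZ\approx\lambda_hZ$. This proves (ii).

*Step 5: proof of (iii).* Let the two priors use $\delta_0$ and $\delta_1$. By (17), both laws of $z$ are within $o(1)$ of the Gaussian law in total variation. For $z$ satisfying both restrictions $\rho\le1$, the Kullback–Leibler divergence between the two laws of $Y$ is bounded by the sum of the coordinatewise chi-squared divergences. This sum is at most

$$\frac2N\sum_i\zeta_i^2\int\frac{\{((\delta_0-\delta_1)_hB)'\}^2}{f_0}.$$

By (15) and (16), its Gaussian expectation is at most $C(\epsilon^d+\ell/N)\ell/h$. When $d\ge2p$, this is at most $C\{\ell^{-1/2}+\ell^2/(Nh)\}\to0$. Pinsker's inequality and convexity of total variation give (iii). ∎

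### 7.4 The Lower Bounds

For any estimator put $\hat W=(N/h)^{1/2}(\hat F-\tilde F)$. The uniform gain is at most the average gain under $\pi$. Conditioning on $Y$ therefore gives

$$\frac Nh\,G_n(\hat F;s,Q)\le E_\pi\|W^*\|^2-E_\pi\|\hat W-W^*\|^2.\tag{19}$$

**Proof of Theorem 2.** Theorem 1 shows that $\hat F_{h,0}$ has gain at least $(1+o(1))\Delta$. It remains to bound the gain of an arbitrary estimator.

Write $m=m_s$. On $(0,1)$ we have $\omega m'=-s(1-m^2)$ and $\omega^{2s}=(1-m)/(1+m)$. Integration by parts gives

$$\frac1{2\pi}\int\frac{m(1-m^2)}{\omega^2}\,d\omega=\frac{\psi_s}{2s}.$$

For the ideal choice $\alpha=\sqrt m$ and $\gamma=(1+m)\sqrt m$, we have $\lambda=m-1$. Hence

$$\mathcal E(\gamma)=\frac{\psi_s}{2s},\qquad|\lambda|_\alpha^2=\frac1{2\pi}\int\frac{(1-m)(1-m^2)}{\omega^2}\,d\omega=\Big(1-\frac1{2s}\Big)\psi_s.\tag{20}$$

This choice is not admissible, but admissible pairs approximate both values in (20) arbitrarily well. To construct them, take small $e>0$ and smooth even cutoffs $\theta_0,\theta_1$ with values in $[0,1]$. Let $\theta_0$ equal one near zero and vanish outside $[-e,e]$. Let $\theta_1$ equal one on $[-1+e,1-e]$ and have compact support in $(-1,1)$. Put

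$$m^\circ=\theta_0+(1-\theta_0)m,\qquad\alpha^\circ=\theta_0(A-1)^{-1/2}+(1-\theta_0)\sqrt m,$$

$$\alpha=\theta_1\alpha^\circ,\qquad\gamma=\theta_1m^\circ\{1+(\alpha^\circ)^2\}/\alpha^\circ,$$

with $\gamma=0$ outside $(-1,1)$. These functions are in $C_c^\infty$ and satisfy $\alpha(0)=(A-1)^{-1/2}$ and $\gamma(0)=A\alpha(0)$. As $e\to0$ they stay bounded and converge almost everywhere to the ideal choice. Also $|\lambda|\le1-m$ on $[-1/2,1/2]$. Dominated convergence gives the limits (20).

Next multiply the inverse transforms of $\alpha$ and $\gamma$ by a wide smooth even cutoff, and rescale to restore the values $\alpha(0)$ and $\gamma(0)$. With $\delta=\gamma-A\alpha$, the resulting pair is admissible. As the cutoff widens, the functions converge in the Schwartz topology while $\lambda(0)=0$ is preserved. Both integrals therefore converge.

Now fix $\tau<2sQ/\psi_s$. For a sufficiently good approximation, $\tau\mathcal E(\gamma)<Q$. Then (10) holds once the scale of $F_0$ is large, because $S_s(F_0)\to0$ as the scale grows. By (19) and Lemma 2,

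$$\sup_{\hat F}G_n(\hat F;s,Q)\le\big(|\lambda|_\alpha^2+o(1)\big)\frac{(\tau N)^{-1/(2s-1)}}N.$$

Let the approximation improve, and then let $\tau\uparrow2sQ/\psi_s$. Comparison with (6) completes the proof. ∎

**Proof of Theorem 4.** Take any admissible $(\alpha,\delta_0)$. Choose $\tau$ small and the scale of $F_0$ large, so that (10) holds. Let $\lambda_0$ and $\pi_0$ be the corresponding filter and prior, and put $a=|\lambda_0|_\alpha>0$.

The ratio $N\Delta(s,Q,N)/h$ is a positive constant. The hypothesis, (19) and Lemma 2 therefore give some $e>0$ with

$$\limsup\big(E_{\pi_0}\|\hat W-W_{\lambda_0}\|^2\big)^{1/2}\le a-3e.\tag{21}$$

As $\delta$ ranges over its admissible values, the functions $\delta\alpha/(1+\alpha^2)$ form a dense subspace of the real even functions with finite norm $|\cdot|_\alpha$. Indeed, suppose $\mu$ is orthogonal to all of them. Take $\delta=\omega^2\hat\kappa$, where $\hat\kappa$ is the transform of any real even $\kappa\in C_c^\infty$. Then $\int\mu\alpha\hat\kappa=0$. Since $\mu\alpha$ is even and square integrable, $\mu\alpha=0$. As $\alpha$ is analytic and not identically zero, $\mu=0$ almost everywhere.

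Given $L>0$, we may thus choose $\delta_1$ so that its filter $\lambda_1$ satisfies

$$|\lambda_1+L\lambda_0|_\alpha\le e.$$

For $Q'$ large enough, Lemma 2 gives a corresponding prior $\pi_1$ on $\mathcal F_n(s,Q')$.

Let $P_0$ and $P_1$ be the two marginal laws of $Y$. By Lemma 2(iii), the measure $P_0\wedge P_1$ has mass tending to one. By Lemma 2(i), including its fourth moment bound, the norm of $W_{\lambda_1}-W_{\lambda_0}$ in $L^2(P_0\wedge P_1)$ tends to

$$|\lambda_1-\lambda_0|_\alpha\ge(L+1)a-e.$$

The triangle inequality in that space and (21) give

$$\liminf\big(E_{\pi_1}\|\hat W-W_{\lambda_1}\|^2\big)^{1/2}\ge La+2e.$$

Applying (19) and Lemma 2 under $\pi_1$, we conclude that

$$\limsup\frac Nh\,G_n(\hat F;s,Q')\le(La+e)^2-(La+2e)^2\le-2Lae.$$

Since $L$ is arbitrary and $G_n$ is nonincreasing in $Q'$, the theorem follows. ∎

### 7.5 Adaptation

**Lemma 3.** *Let $d<2p$. Uniformly over $\mathcal F_n(s,Q)$, with probability $1-O(n^{-2})$,*

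$$|\hat C_j-\langle\tilde F,F\rangle_j|\le D_j\quad\text{for all }j<J.$$

**Proof.** Fix $j$ and drop it from the notation, so that norms and inner products refer to $I_j$. Write $\lesssim$ for an inequality up to a constant times a fixed power of $\ell$. Put

$$\check a_i=a_{ij},\qquad v=N\sigma^2\asymp\frac1{\Omega\ell},\qquad\varrho=\Omega^{-(2p-d)/(4p+2d)},\qquad\check N=N(b_j/b)^d=\frac N{\Omega\varrho^2}.$$

Since $\Omega\ge e^{\sqrt\ell}$ and $d<2p$, the number $\varrho$ tends to zero faster than any power of $1/\ell$, uniformly in $j$. Since $\Omega\le C\sqrt N$, we have $\sqrt N/\check N\le C\varrho^2$.

Define

$$e_i=1_{Y_i}-F_i,\quad \xi=\sum_ia_ie_i,\quad\check\xi=\sum_i\check a_ie_i,\quad\bar F=\sum_ia_iF_i,\quad\beta=\sum_i\check a_iF_i-F.$$

Because $\|1_y\|^2=v$ for every $y$,

$$\hat C-\langle\tilde F,F\rangle=\langle\tilde F,\beta\rangle+\langle\bar F,\check\xi\rangle+\sum_{i\ne k}a_i\check a_k\langle e_i,e_k\rangle+\sum_ia_i\check a_i(\|e_i\|^2-v).\tag{22}$$

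Plancherel's identity and the density bound give, for fixed $G$,

$$\|e_i\|\le2\sqrt v,\qquad\|F_i\|^2\le\bar f/\Omega^2,\qquad\operatorname{Var}\langle G,e_i\rangle\le\bar f\|G\|^2/\Omega^2.\tag{23}$$

Each probabilistic bound below fails with probability $O(n^{-3})$. By (P), all partial sums of $\xi$ have norm $\lesssim\sigma$, and all partial sums of $\check\xi$ have norm $\lesssim(v/\check N)^{1/2}$. We take the four terms of (22) in turn.

First, the pilot weights reproduce polynomials of degree less than $p$. Taylor's formula and Lemma 1 give $\|\beta\|\le C\ell b_j^p\lesssim\varrho\sigma$.

Second, $\langle\bar F,\check\xi\rangle$ has variance at most

$$C\|\bar F\|^2/(\check N\Omega^2)\lesssim\varrho^2\sigma^2\|\bar F\|^2.$$

Its summands are bounded by $C\|\bar F\|\sqrt v/\check N\le C\varrho^2\sigma\|\bar F\|$. By (F),

$$|\langle\bar F,\check\xi\rangle|\lesssim\varrho\sigma\|\bar F\|\lesssim\varrho\sigma(\|\tilde F\|+\sigma).$$

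Third, the off-diagonal sum is a martingale with increments $\langle e_i,\,a_i\check\xi_{<i}+\check a_i\xi_{<i}\rangle$, where the subscript $<i$ denotes a partial sum. Stop it when either partial sum first violates its bound above. By (23), the stopped martingale has total conditional variance

$$\lesssim\frac v{N\check N\Omega^2}\lesssim\varrho^2\sigma^4.$$

Its increments are $\lesssim\sigma^2\sqrt N/\check N\lesssim\varrho^2\sigma^2$. By (F), the third term is $\lesssim\varrho\sigma^2$ in absolute value.

Fourth, $\sum_i|a_i\check a_i|\le C/N$ and

$$\big|\|e_i\|^2-v\big|\le3\sqrt v\,\|F_i\|\lesssim v\,\Omega^{-1/2}\le v\varrho.$$

So the last term is also $\lesssim\varrho\sigma^2$ in absolute value.

The absolute value of (22) is therefore $\lesssim\varrho\sigma(\|\tilde F\|+\sigma)$, and so it is at most $D_j$ for large $n$. A union bound over the $O(\ell^2)$ blocks completes the proof. ∎

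**Proof of Theorem 3.** Let $L_j(m)=\|m\tilde F-F\|_j^2$. This quadratic is minimized at $m^*=\langle\tilde F,F\rangle_j/\|\tilde F\|_j^2$. Let $m^\circ$ be the point of $[0,1]$ nearest to $m^*$.

On the event of Lemma 3, $m^\circ\le\hat m_j\le1$. Hence

$$L_j(\hat m_j)\le L_j(1).\tag{24}$$

If $\hat m_j>m^\circ$, then $m^*\le m^\circ<\hat m_j\le m^*+2D_j/\|\tilde F\|_j^2$. Thus, for $\ell\ge4$,

$$\begin{aligned}L_j(\hat m_j)-\min_{0\le m\le1}L_j(m)&=\|\tilde F\|_j^2(\hat m_j-m^\circ)(\hat m_j+m^\circ-2m^*)\\&\le4D_j\min\{1,\,2D_j/\|\tilde F\|_j^2\}\le8\sigma_j^2/\ell.\end{aligned}\tag{25}$$

The last step follows by treating $\|\tilde F\|_j\le\sigma_j$ and $\|\tilde F\|_j>\sigma_j$ separately.

Let $h$ be given by (5). Since $s>3/2$, we have $h\Omega_0\to0$ and $h\Omega_J\to\infty$. Define a comparison filter $\bar m$ as follows:

* $\bar m=1$ below $\Omega_0$ and on the blocks with $h\Omega_j<\ell^{-1/2}$;
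* $\bar m=m_s(h\Omega_j)$ on each remaining block $I_j$;
* $\bar m=0$ from $\Omega_J$ on.

For large $n$, $m_s(h\omega)\le\bar m(\omega)\le1$. By convexity, (8) holds with $\bar m$ in place of $m$. Also $\bar m(\omega/h)\to m_s(\omega)$ pointwise. Let $F^\dagger$ be $\tilde F$ filtered by $\bar m$. The proof of Theorem 1 and dominated convergence give, uniformly over the class,

$$\mathrm M(F^\dagger)\le\mathrm M(\tilde F)-(\psi_s+o(1))h/N+h^{2s}Q.$$

Apply (24) on the blocks with $h\Omega_j<\ell^{-1/2}$ and (25) on the others. On the event of Lemma 3,

$$\|F^*-F\|^2-\|F^\dagger-F\|^2\le\frac8\ell\sum_{h\Omega_j\ge\ell^{-1/2}}\sigma_j^2\le\frac{8h}{\pi N\sqrt\ell}.$$

Off this event the difference is at most a constant, by (7) and $\sum_i|a_i|\le C$. That part contributes $O(n^{-2})=o(h/N)$ to the expectation.

Hence $G_n(F^*;s,Q)\ge(1+o(1))\Delta(s,Q,N)$. Theorem 2 gives the reverse inequality. ∎
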